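# On local minimax density estimation on $\mathbb R^d$ with unknown anisotropy

Claude

*Autonomous unpublished manuscript*

We study the estimation of an arbitrary uniformly continuous density $f$ on $\mathbb R^d$ in $L_p$, $1\le p<\infty$. The local minimax risk at $f$ is determined up to constants. It is an explicit functional of the values of $f$ and of the volumes of the parallelepipeds along which $f$ is smooth. We construct one estimator which attains this risk for all $p$, up to a remainder which is absent for $p=1$ and otherwise disappears under a mild condition on the sample size. The estimator uses no information on the regularity, the directions of anisotropy or the tails. As a consequence, the logarithmic gap in the theorem of Juditsky and Lambert-Lacroix is closed, and exact adaptive rates are obtained on anisotropic Hölder classes with unknown axes under three types of tail condition.

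*Keywords:* adaptive estimation; affine invariance; local minimax risk; nonparametric density estimation

## 1. Introduction

We observe independent vectors $X_1,\dots,X_N$, $N\ge3$, with density $f$ on $\mathbb R^d$, and measure the accuracy of an estimator by
$$R^{(p)}(\hat f,f)=[\mathrm E_f\|\hat f-f\|_p^2]^{1/2}.$$
For $d=1$ and $p<\infty$, Juditsky and Lambert-Lacroix (2004) proved that the minimax risk on a Hölder ball of regularity $s$ and radius $L$ lies between $c\rho(N)$ and $C(\ln N)^C\rho(N)$, where
$$\rho(N)=L^{(1-1/p)/(s+1)}N^{-\min\{s/(2s+1),\ s(1-1/p)/(s+1)\}}.\tag{1}$$
For $p=\infty$ its order is $\rho(N/\ln N)$. When $p<2+1/s$, the rate (1) is dictated by very widely spread densities, and it says little about any other member of the ball. In several dimensions there is a further difficulty: the directions in which $f$ is smooth are unknown, and they may change with the scale. We replace (1) by a formula which applies to each density and accounts for both effects.

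Fix an integer $m\ge1$, let $\Delta_yf=f(\cdot+y)-f$, and put
$$\omega_f(y)=\sup_{|h|\le1}\|\Delta_{hy}^mf\|_\infty,\qquad y\in\mathbb R^d.$$
A *modulus* is a continuous function $\omega:\mathbb R^d\to[0,\infty)$ such that $\omega(0)=0$, $\omega(hy)\le\omega(y)$ for $|h|\le1$, and $\omega(2y)\le2^m\omega(y)$. Let $\mathcal F(\omega)$ be the set of uniformly continuous densities with $\omega_f\le\omega$. The choice $\omega=\omega_f$ is always allowed, so every uniformly continuous density is covered. Define
$$v(\varepsilon)=\sup\{|\det(y_1,\dots,y_d)|:\ \omega(y_j)\le\varepsilon\text{ for all }j\},$$
$$\psi_N(t)=\min\big\{t,\ \inf\{\varepsilon>0:N\varepsilon^2v(\varepsilon)\ge t\}\big\}.\tag{2}$$

Our results are as follows. The minimax $L_p$ risk in a small neighbourhood of $f$ is of order $\|\psi_N(f)\|_p$. A single estimator $\hat f_N$, depending only on $d$ and $m$, satisfies
$$R^{(p)}(\hat f_N,f)\le C(d,m,p)\,\|\psi_N(f)\|_p.\tag{3}$$
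For $p=1$, this holds for all $N$, all $\omega$ and all $f\in\mathcal F(\omega)$. For $1<p<\infty$, it holds once $N$ exceeds $\|f\|_\infty^{p-1}/\|f\|_p^p$ by a power of $\ln N$. Otherwise an explicit remainder is added. These statements are invariant under all invertible affine changes of variable.

**Remark 1.** Reynaud-Bouret *et al.* (2011) extended (1) to Besov classes for $p=2$. The closest work is Goldenshluger and Lepski (2014), continued by Lepski and Willer (2019). It treats anisotropic Nikol'skii classes on $\mathbb R^d$, also under a tail condition stated through a maximal function of $f$. There the axes of anisotropy are known, the bounds concern the worst case, and in both zones of (1) they contain logarithmic factors. Goldenshluger and Lepski (2011) have no such factors, but measure smoothness and loss in the same norm. Unknown directions were studied in Gaussian white noise by Goldenshluger and Lepski (2009). We measure smoothness in the uniform norm, as in (1), and do not treat the other Nikol'skii classes.

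**Remark 2.** For Hölder moduli, (2) is of order $\min\{t,(t/N)^\gamma\}$ for some $\gamma<1/2$. Patschkowski and Rohde (2016) found this function in pointwise estimation, with known axes and exponents at most 2. Their adaptive bound has a logarithmic factor and does not reach the branch $\psi_N(t)=t$, to which they show that pointwise adaptation is impossible. By (3), neither loss occurs for integrated risks. Local minimax rates for testing densities are due to Balakrishnan and Wasserman (2019) and Chhor and Carpentier (2021). Feldman *et al.* (2024) use a related notion of instance optimality for the Wasserstein distance.

Section 2 gives the lower bound and Section 3 the estimator. Section 4 derives exact rates on classes of densities. All proofs are in Section 5.

## 2. Local lower bound

For $f\in\mathcal F(\omega)$, let $\mathcal U_N(f,\omega)$ be the set of uniformly continuous densities $g$ such that
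$$|g-f|\le\tfrac12\psi_N(f),\qquad \omega_{g-f}\le\omega.$$
In particular, $f/2\le g\le3f/2$ and $g\in\mathcal F(2\omega)$.

**Theorem 1.** *There is $c=c(d,m)>0$ such that, for every modulus $\omega$, every $f\in\mathcal F(\omega)$, every $1\le p<\infty$ and every estimator $\hat f$,*
$$\sup_{g\in\mathcal U_N(f,\omega)}\mathrm E_g\|\hat f-g\|_p\ge c\|\psi_N(f)\|_p.$$

Here $\hat f$ may depend on $f$ and $\omega$. The choice $\hat f=f$ shows that the order is exact. Thus (3) says that knowing this neighbourhood in advance improves the risk by at most a constant factor.

## 3. Adaptive estimator

### 3.1. Kernels and penalties

Put $r=dm$ and fix a Lipschitz probability density $w$ supported in $[-1/r,1/r]^d$. Following Kerkyacharian *et al.* (2001), let
$$K(x)=\sum_{j=1}^r(-1)^{j+1}\binom rj j^{-d}w(x/j),\qquad \kappa=\|K\|_1\ge1.$$
We write $|S|$ for the Lebesgue measure of a set and $|A|=|\det A|$ for a matrix. Let $K_A(x)=|A|^{-1}K(A^{-1}x)$. The *$A$-cells* are the sets $R=A(z+[0,1)^d)$, $z\in\mathbb Z^d$, and $R^+$ is the union of the $3^d$ cells equal or adjacent to $R$.

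Set $n=N/6$ and $\ell=(3d+14)\ln N$. The algorithm uses three subsamples $\mathcal X_0,\mathcal X_1,\mathcal X_2$. Let $\mathcal A$ be the family of invertible matrices
$$(x_1-x_0,\dots,x_d-x_0),\qquad x_0,\dots,x_d\in\mathcal X_0.$$
For $A\in\mathcal A$ and $\varepsilon\in2^{\mathbb Z}$, define
$$\hat f_A=\frac1n\sum_{X\in\mathcal X_1}K_A(\cdot-X),\qquad Z_R=\#(\mathcal X_1\cap R^+),\qquad u=\frac{n\varepsilon|A|}{34\|K\|_\infty},$$
$$Y=\sum_R\pi(Z_R,u),\qquad \pi(z,u)=e^{-u^2/z}1_{\{z\ge u\}},$$
where the sum is over the $A$-cells. Call $A$ *quiet at level $\varepsilon$* if $u\ge\ell$ and $\max_RZ_R\le u^2/\ell$. For a constant $\lambda$, put
$$\operatorname{pen}_\varepsilon(A)=\begin{cases}0&\text{if $A$ is quiet},\\ \lambda|A|(Y+\ell)&\text{otherwise}.\end{cases}$$
We add a symbol $\infty$, with $K_\infty=\hat f_\infty=0$ and zero penalty, and set $\mathcal A_\varepsilon=\{A\in\mathcal A:u\ge1\}\cup\{\infty\}$.

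### 3.2. Estimation algorithm

**Algorithm 1.**

1. Draw three independent Poisson variables with mean $n$. If their sum exceeds $N$, return $0$. Otherwise take consecutive blocks of observations of these sizes as $\mathcal X_0,\mathcal X_1,\mathcal X_2$.

2. For each $\varepsilon\in2^{\mathbb Z}$, let $g_\varepsilon=\hat f_A$, where $A$ minimizes over $\mathcal A_\varepsilon$ the criterion
$$\operatorname{crit}_\varepsilon(A)=\operatorname{pen}_\varepsilon(A)+\max_{B\in\mathcal A_\varepsilon}\Big[\big|\{|K_A*\hat f_B-\hat f_B|>5\kappa\varepsilon\}\big|-\operatorname{pen}_\varepsilon(B)\Big]_+.$$

3. With $\sup\emptyset=0$, put
$$J_\varepsilon(x)=\{t\ge0:\ |t-g_{\varepsilon'}(x)|\le13\kappa\varepsilon'\text{ for all dyadic }\varepsilon'\ge\varepsilon\},$$
$$g(x)=\sup\{(g_\varepsilon(x)-13\kappa\varepsilon)_+:\ J_\varepsilon(x)\ne\emptyset\}.$$

4. For $1\le j\le\lceil\log_2N\rceil$, let $a_j=2^{-j}\sup g$ and $S_j=\{a_j<g\le2a_j\}$. Retain the layer $S_j$ if
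$$na_j|S_j|\le4\#(\mathcal X_2\cap S_j)+16\ell.$$
Return $\hat f_N=g$ on the retained layers and $\hat f_N=0$ elsewhere.

Write $\tau=\inf\{\varepsilon>0:N\varepsilon v(\varepsilon)\ge1\}$ and $\tau_f=\min(\tau,\|f\|_\infty)$.

**Theorem 2.** *Fix $\lambda=\lambda(d,m,w)$ large enough. For each $1\le p<\infty$ there are $C,b,b'$, depending only on $d,m,w,p$, such that for every modulus $\omega$, every $f\in\mathcal F(\omega)$ and every $N\ge3$,*
$$R^{(p)}(\hat f_N,f)\le C\|\psi_N(f)\|_p+C(\ln N)^bN^{-1/p}\tau_f^{1-1/p}.\tag{4}$$
*The second term may be omitted if $p=1$, or if*
$$N\|f\|_p^p\ge(\ln N)^{b'}\|f\|_\infty^{p-1}.\tag{5}$$
*Moreover, $R^{(\infty)}(\hat f_N,f)\le C(d,m,w)\,\psi_{N/\ln N}(\|f\|_\infty)$.*

**Remark 3.** Comparison through convolutions is the method of Goldenshluger and Lepski (2011). Attaching a bandwidth to each level of accuracy is a device of proof in Kerkyacharian *et al.* (2001) and Goldenshluger and Lepski (2014). Here it is part of the estimator, which compares the *volumes* of sets of disagreement. As a result, the search over directions costs the volume of about $\ln N$ cells and does not multiply the error by a logarithm. Step 3 is the intersection of intervals of Goldenshluger and Nemirovski (1997). Data-driven bounds for the noise are used by Juditsky and Lambert-Lacroix (2004). Coordinate systems built from $d+1$ observations appear in Chakraborty and Chaudhuri (1996).

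**Remark 4.** By convexity, averaging over the Poisson variables gives a non-randomized estimator with the same bounds. The constants are not intended for practical use, and we do not claim that the remainder in (4) is necessary.

## 4. Exact rates with unknown axes

Let $\mathbf s\in(0,m]^d$, $1/\beta=\sum_j1/s_j$ and $\gamma=\beta/(2\beta+1)$. Denote by $\mathcal H(\mathbf s,L)$ the set of uniformly continuous densities $f$ for which there is a basis $y_1,\dots,y_d$ of determinant one such that
$$\|\Delta^m_{hy_j}f\|_\infty\le L|h|^{s_j},\qquad h\in\mathbb R,\quad j=1,\dots,d.$$
The basis depends on $f$ and may be arbitrarily ill conditioned. For $d=1$ the class contains the Hölder ball of regularity $s_1$ and radius $2^{-m}L$.

We consider three tail conditions, each with an exponent $\nu$:

| Condition | Range of $\theta$ | $\nu$ |
|---|---|---|
| $\int f^\theta\le M$ | $0<\theta\le1$ | $0$ |
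| $\int\lVert x\rVert^{d(1-\theta)/\theta}f(x)\,dx\le M$ | $0<\theta<1$ | $1-\theta$ |
| $f(x)\le M\lVert x\rVert^{-d/\theta}$ | $0<\theta<1$ | $1$ |

The first condition with $\theta=1$ and $M\ge1$ is no restriction.

**Theorem 3.** (i) *For $1\le p<\infty$ and $N$ large enough, the maximal risk of $\hat f_N$ on $\mathcal H(\mathbf s,L)$ is at most $C\rho(N)$, where $\rho$ is given by (1) with $s=\beta$, and $C$ does not depend on $L$. For $p=\infty$ it is at most $C\rho(N/\ln N)$.*

(ii) *Impose one of the three tail conditions, with $L$ and $M$ fixed and large enough. For $1\le p<\infty$, the minimax risk and the maximal risk of $\hat f_N$ are both of order*
$$\begin{cases}N^{-\beta(1-\theta/p)/(\beta+1)},&p<\theta(2+1/\beta),\\ N^{-\gamma}(\ln N)^{\nu/p},&p=\theta(2+1/\beta),\\ N^{-\gamma},&p>\theta(2+1/\beta).\end{cases}$$

For $d=1$, part (i) shows that the lower bound of Juditsky and Lambert-Lacroix is attained adaptively for every $p$, including $p=2+1/s$. Part (ii) shows that a logarithm at the critical index is unavoidable under a moment or an envelope condition, and gives its power.

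## 5. Proofs

In Sections 5.1–5.3, the constants in $\lesssim$ and $\asymp$ depend only on $d,m,w,p$. We fix $f\in\mathcal F(\omega)$ and write
$$T=\|f\|_\infty,\qquad\sigma(\varepsilon)=N\varepsilon^2v(\varepsilon),\qquad\varphi(t)=\inf\{\varepsilon>0:\sigma(\varepsilon)\ge t\},\qquad\psi=\psi_N.$$

### 5.1. Geometric preliminaries

A uniformly continuous density vanishes at infinity. Evaluating $\Delta_y^mf$ at a maximum point of $f$ gives $\liminf_{y\to\infty}\omega(y)\ge T$. So for $0<\varepsilon<T$ the set $\{\omega\le\varepsilon\}$ is a compact neighbourhood of $0$, and $v(\varepsilon)$ is attained by an invertible matrix $B_\varepsilon$. Maximality of the determinant and Cramer's rule give
$$\{\omega\le\varepsilon\}\subset B_\varepsilon[-1,1]^d.\tag{6}$$

Call an invertible matrix $A$ *$\delta$-regular for $F$* if $\|\Delta_y^rF\|_\infty\le\delta$ for all $y\in A[-1,1]^d$. When $F$ is not mentioned, $F=f$. Since $f-K_A*f=(-1)^r\int w(z)\Delta^r_{-Az}f\,dz$, a $\delta$-regular matrix satisfies
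$$\|K_A*f-f\|_\infty\le\delta.\tag{7}$$

We use Whitney's theorem in the following form (Brudnyi 1970; Dekel and Leviatan 2004). If $F$ is continuous on $Q=[0,1]^d$, there is a polynomial $P$ of total degree less than $r$ with
$$\sup_Q|F-P|\le C(d,r)\sup\{|\Delta_y^rF(x)|:\ x,x+ry\in Q\}.$$

**Lemma 1.** *There are $C_0\ge1$ and $c_0\in(0,1)$, depending only on $d,m$, such that:*

(i) *The matrix $dB_\varepsilon$, and hence $B_\varepsilon$, is $C_0\varepsilon$-regular.*

(ii) *Let $A$ be $\delta$-regular for a continuous $F\ge0$, and let $R$ be a translate of $A[0,1]^d$. If $a=\max_RF\ge\delta/c_0$, then $F\ge a/2$ on a translate of $c_0A[0,1]^d$ contained in $R$.*

*Proof.* (i) Let $y=\sum_jh_jy_j$, where the $y_j$ are the columns of $B_\varepsilon$ and $|h_j|\le d$. Then $\Delta_y=\sum_jU_j\Delta_{h_jy_j}$ for certain translation operators $U_j$. Since $r=dm$, each term in the expansion of $\Delta_y^r$ contains some $\Delta_{h_jy_j}^m$. Thus $\|\Delta_y^rf\|_\infty\le d^r2^r(2d)^m\varepsilon$.

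(ii) After an affine change of variable, $R=Q$. For small $c_0$, Whitney's theorem gives $|F-P|\le a/8$ on $Q$. By equivalence of norms on polynomials, $\|\nabla P\|\le Ca$ on $Q$. At a maximum point of $F$ we have $P\ge7a/8$. Hence, for small $c_0$, $P\ge5a/8$ on a subcube of side $c_0$. $\square$

Put
$$c_2=\frac{c_0}{68\cdot4^d\|K\|_\infty}\le\frac{c_0}2,\qquad c_1=\frac{c_2}{C_0}.$$

**Lemma 2.** *The function $\psi$ is non-decreasing and $\psi(2t)\le2\psi(t)$. We have $\psi(t)=t$ for $t\le\tau$, and $\psi(t)=\varphi(t)\ge\tau$ for $t>\tau$. Further,*
$$\varphi(ht)\le\sqrt h\,\varphi(t),\qquad v(h\varepsilon)\ge2^{-d}h^{d/m}v(\varepsilon)\qquad(h\ge1),\tag{8}$$
$$Nv(\varepsilon)\ge1/\tau,\qquad\min\{1,t/\sigma(\varepsilon)\}\le\psi(t)/\varepsilon\qquad(\varepsilon>\tau),\tag{9}$$
$$|\{f\ge T/2\}|\ge c_0^dv(c_1T),\qquad T\lesssim N\tau_f.\tag{10}$$

*Proof.* As $v$ is non-decreasing, $\sigma(h\varepsilon)\ge h^2\sigma(\varepsilon)$ for $h\ge1$. Also $\sigma(\varepsilon)<\varepsilon$ for $\varepsilon<\tau$, and $\sigma(\varepsilon)\ge\varepsilon$ for $\varepsilon>\tau$. These facts give the assertions on $\psi$ and the first inequalities in (8) and (9). The second inequality in (8) follows from $v(2^m\varepsilon)\ge2^dv(\varepsilon)$. The second in (9) is clear if $\psi(t)\ge\varepsilon$ or $\psi(t)=t$. In the remaining case $\psi(t)=\varphi(t)<\varepsilon$, and $\sigma(\varepsilon)\ge t(\varepsilon/\varphi(t))^2$.

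Lemma 1, applied to $B_{c_1T}$ at a maximum point of $f$, gives the first part of (10). Hence $Tv(c_1T)\lesssim1$. If $c_1T>\tau$, the second part follows from (9). Otherwise it is immediate. $\square$

### 5.2. Proof of Theorem 1

For dyadic $a\le T$, put
$$E_a=\{a\le f<2a\},\qquad\eta_a=c_1\psi(a),\qquad A_a=B_{\eta_a},\qquad\Pi_a=A_a[-1,1]^d.$$
By (6), $\Pi_{a'}\subset d\,\Pi_a$ when $a'\le a$. Go through the values of $a$ in decreasing order. At each stage choose a maximal set of points $x\in E_a$ for which the sets $x+\Pi_a$ are disjoint from each other and from those already chosen. This set is finite because $E_a$ is bounded. Enumerate the chosen points and their levels as $(x_k,a_k)$.

If $x\in E_a$, then $x+\Pi_a$ meets some $x_k+\Pi_{a_k}$ with $a_k\ge a$. So $x\in x_k+(d+1)\Pi_{a_k}$ and $\psi(f(x))\le2\psi(a_k)$. Therefore
$$\|\psi(f)\|_p^p\le2^p(2d+2)^d\sum_k\psi(a_k)^p|A_{a_k}|.\tag{11}$$

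By Lemma 1, $x_k+\Pi_{a_k}$ contains a set $R_k=z_k+c_0A_{a_k}[0,1]^d$ on which $f\ge a_k/2$. Fix $\chi\in C_c^\infty((0,1)^d)$ with $\int\chi=0$ and $\|\chi\|_\infty=1$. For a small $\alpha=\alpha(d,m)>0$, let
$$b_k(x)=\alpha\eta_{a_k}\chi\big((c_0A_{a_k})^{-1}(x-z_k)\big),\qquad f_\zeta=f+\sum_{k\le k_0}\zeta_kb_k,\quad\zeta_k=\pm1,$$
where $k_0$ is finite. If $\alpha\le1/4$, then $|f_\zeta-f|\le\psi(f)/2$ and $f_\zeta$ is a density.

We check the modulus. Let $y\ne0$, and let $h$ be the maximum norm of $A_{a_k}^{-1}y$. Smoothness of $\chi$ gives $\omega_{b_k}(y)\le C\alpha\eta_{a_k}\min(1,h)^m$. If $h>1$, then $\omega(y)>\eta_{a_k}$ by (6). If $h\le1$, apply (6) to $2^jy$, where $1<2^jh\le2$, to get $\omega(y)\ge\eta_{a_k}(h/2)^m$. A difference of order $m$ involves at most $m+1$ of the $b_k$. Thus $f_\zeta\in\mathcal U_N(f,\omega)$ for small $\alpha$.

We finish with Assouad's argument. Since $\eta_a<\varphi(a)$, we have $N\eta_a^2|A_a|<a$. If $\zeta$ and $\zeta'$ differ only at $k$, then
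$$\int\big(\sqrt{f_\zeta}-\sqrt{f_{\zeta'}}\big)^2\le2\int_{R_k}b_k^2/f\le C\alpha^2/N.$$
For small $\alpha$, the two laws of the sample are at total variation distance at most $1/2$. Under uniform random signs, every estimator of $\zeta_k$ therefore errs with probability at least $1/4$.

Let $\hat\zeta_k$ minimize $\|\hat f-f-\hat\zeta_kb_k\|_{L_p(R_k)}$, and put
$$V=\sum_{k\le k_0}\|b_k\|_p^p1_{\{\hat\zeta_k\ne\zeta_k\}},\qquad S=\sum_{k\le k_0}\|b_k\|_p^p.$$
Then $\|\hat f-f_\zeta\|_p\ge V^{1/p}\ge S^{1/p}V/S$, so the average risk is at least $S^{1/p}/4$. Let $k_0$ increase and use (11) and $\|\chi\|_p\ge\|\chi\|_1$. $\square$

### 5.3. Proof of Theorem 2

Extend the observations to an infinite independent sequence. The three blocks are then independent Poisson processes with intensity $nf$. For $u\ge1$, put $I(k,u)=u\ln(1+u/k)$, with $I(0,u)=\infty$. We shall use
$$1+u^2/k\le e^{I(k,u)},\qquad I(k,u)\le u^2/k.\tag{12}$$
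For a Poisson variable $Z$ with mean $k$, recall that
$$P(Z<k/2)\le e^{-k/8},\qquad P(Z\ge y)\le(ek/y)^y\quad(y\ge k).\tag{13}$$

**Lemma 3.** *With $I=I(k,u)$, we have $\frac15e^{-13I}\le\mathrm E\pi(Z,u)\le2e^{-I/8}$.*

*Proof.* If $u\ge8k$, then $\mathrm E\pi\le(ek/u)^u\le e^{-I/8}$. If $u<8k$, then
$$\mathrm E\pi\le e^{-u^2/(8k)}+P(Z\ge8k)\le e^{-u^2/(8k)}+e^{-8k}\le2e^{-I/8}.$$

For the lower bound, first let $k\ge2u$. Then $P(Z\ge k/2)\ge1/5$ and $I\ge u^2/(2k)$, so $\mathrm E\pi\ge e^{-4I}/5$. If $k<2u$, the single value $Z=\lceil u\rceil$ gives
$$\mathrm E\pi\ge e^{-3u}\Big(\frac k{2u}\Big)^{2u}\ge e^{-(3+\ln4)u-2I}\ge e^{-13I},$$
because $I\ge u\ln(3/2)$. $\square$

For given $A$ and $\varepsilon$, write
$$\xi_A=\hat f_A-K_A*f,\qquad k_R=n\int_{R^+}f,\qquad I_R=I(k_R,u),\qquad W_R=\frac1{|A|}\int_R\Big(\frac{|\xi_A|}\varepsilon-1\Big)_+.$$
Note that $\sum_Rk_R=3^dn$.

**Lemma 4.** *There are a constant $C_1$ and an event $\Omega$, with $P(\Omega^c)\lesssim N^{-d-11}$, on which the three blocks have at most $N$ points in total and the following hold for all dyadic $\varepsilon$. No constant depends on $\lambda$ or $p$.*

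(i) *If $Z$ is one of the counts $Z_R$ or $\#(\mathcal X_2\cap S_j)$, and $k$ is its mean given the earlier blocks, then $k\le\max(2Z,8\ell)$ and $Z\le8k+\ell$.*

(ii) *If a matrix $A\in\mathcal A_\varepsilon$ is not quiet, then*
$$\sum_Re^{-13I_R}+\sum_{R:\,I_R\ge1}W_R\lesssim Y+\ell\lesssim\sum_Re^{-I_R/8}+\ell.$$

(iii) *If a matrix $A\in\mathcal A_\varepsilon$ is quiet, then $\|\xi_A\|_\infty\le2\varepsilon$.*

(iv) *If $\tau/c_1<\varepsilon<T$ and $N\int_{\{f>\varepsilon/2\}}f\ge C_1\ell$, then $\mathcal A$ contains a $c_2\varepsilon$-regular matrix $A$ with $|A|\asymp v(c_1\varepsilon)$.*

*Proof.* The total size exceeds $N$ with probability at most $e^{-cN}$, and we discard this event. For (i)–(iii), condition on $\mathcal X_0$. There are at most $N^{d+1}$ matrices. If $u\ge N\ell$, then $A$ is quiet and $\|\xi_A\|_\infty\le\varepsilon$ automatically. So only $O(\ln N)$ levels matter for each matrix.

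(i) By (13), the first inequality fails with probability at most $e^{-\ell}1_{\{k>8\ell\}}$, and the second with probability at most $Cke^{-\ell}$. Summing over the cells of one matrix gives $CNe^{-\ell}$. The same bound holds for the layers, conditionally on $\mathcal X_0$ and $\mathcal X_1$.

(ii) For $x\in R$, the variable $n|A|\xi_A(x)$ is a centred Poisson integral of a function bounded by $\|K\|_\infty1_{R^+}$. Bennett's inequality gives, for $h\ge1$,
$$P(|\xi_A(x)|>h\varepsilon)\le2e^{-I(k_R,34hu)/2}\le2e^{-17hI_R}.\tag{14}$$
If $I_R\ge1$, Jensen's inequality then yields
$$\mathrm Ee^{W_R}-1\le\int_0^\infty2e^{h-17(1+h)I_R}\,dh\le e^{-17I_R}.$$
Split the cells into $3^d$ classes according to their index modulo 3. Within a class the sets $R^+$ are disjoint, so the corresponding variables are independent. By the exponential Markov inequality in each class,
$$\sum_{I_R\ge1}W_R\le\sum_Re^{-17I_R}+3^d\ell$$
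outside an event of probability $3^de^{-\ell}$. Chernoff's bounds for $[0,1]$-valued variables similarly give $\frac12\mathrm EY-C\ell\le Y\le2\mathrm EY+C\ell$ outside an event of probability $Ce^{-\ell}$. Now apply Lemma 3.

(iii) Under (i), a quiet matrix satisfies $u\ge\ell$ and $\max_Rk_R\le8u^2/\ell$. Consider any pair $(A,\varepsilon)$ with these two properties, which do not involve $\mathcal X_1$. Then $I_R\ge\ell/16$ for all $R$. By (12) and (14),
$$\mathrm E|\{|\xi_A|>\varepsilon\}|\le2|A|e^{-\ell}\sum_Rk_R\lesssim|A|Ne^{-\ell}.$$
When $\#\mathcal X_1\le N$, the map $z\mapsto\xi_A(Az)$ is $CN\varepsilon$-Lipschitz. So $\|\xi_A\|_\infty>2\varepsilon$ forces $|\{|\xi_A|>\varepsilon\}|\gtrsim N^{-d}|A|$. This has probability at most $CN^{d+1}e^{-\ell}$.

(iv) Let $B=B_{c_1\varepsilon}$, so that $dB$ is $c_2\varepsilon$-regular. Consider a $B$-cell $R$ which meets $\{f>\varepsilon/2\}$, and put $\mu_R=n\int_Rf$. By Lemma 1, it has a subcell of ratio $c_0$ on which $f\ge\frac12\sup_Rf$. In particular $\mu_R\gtrsim1$, by (9).

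Identify this subcell with the unit cube. Inside it, take $d+1$ disjoint cubes at the origin and at the $d$ adjacent vertices. Their common side depends only on $d$ and is so small that any choice of one point in each gives a determinant at least $1/2$. Each small cube has intensity at least $c\mu_R$. The probability that $\mathcal X_0$ misses at least one of them is at most
$$1-(1-e^{-c\mu_R})^{d+1}\le e^{-c'\mu_R},$$
where we used $\mu_R\gtrsim1$. If none is missed, we obtain $A\in\mathcal A$ with $|A|\asymp|B|$ and $A[-1,1]^d\subset dB[-1,1]^d$, as required. By independence, all such cells fail with probability at most $\exp(-c'n\int_{\{f>\varepsilon/2\}}f)\le e^{-\ell}$, for large $C_1$. By (10), there are $O(\ln N)$ levels.

Altogether, $P(\Omega^c)\lesssim N^{2d+3}e^{-\ell}=N^{-d-11}$. $\square$

The next lemma fixes $\lambda$. Convolution can spread large noise over a much larger set. The lemma shows that this does not happen when the convolution is along directions in which $f$ is smooth.

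**Lemma 5.** *For $\lambda$ large enough, the following holds on $\Omega$. If $A$ is $c_2\varepsilon$-regular or $A=\infty$, and $B\in\mathcal A_\varepsilon$, then*
$$|\{|\xi_B|>2\varepsilon\}|+|\{|K_A*\xi_B|>2\kappa\varepsilon\}|\le\operatorname{pen}_\varepsilon(B).$$

*Proof.* Both sets are empty if $B$ is quiet or $B=\infty$. Otherwise, let $u,Y,I_R,W_R$ refer to $B$, and let $H$ be the union of the $B$-cells with $I_R<1$. By Lemma 4(ii), we can write $\xi_B=\xi_B1_H+\xi'+\xi''$ with
$$\|\xi'\|_\infty\le\varepsilon,\qquad |H|+\varepsilon^{-1}\|\xi''\|_1\lesssim|B|(Y+\ell).$$
By Markov's inequality for $\xi''$ and $K_A*\xi''$, it remains to prove, for $A\ne\infty$, that
$$|H+A[-1,1]^d|\lesssim|B|(Y+\ell).\tag{15}$$

Let $F(x)$ be the average of $f$ over $x+B[-2,2]^d$. Since $F$ is an average of translates of $f$, the matrix $A$ is $c_2\varepsilon$-regular for $F$. By (12), $I_R<1$ implies $k_R>u^2/2$. Hence, on $H$,
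$$F\ge a:=\frac{u^2}{2\cdot4^dn|B|}\ge\frac{c_2\varepsilon}{c_0}.$$
Applying Lemma 1(ii) in each $A$-cell which meets $H$, we obtain
$$|H+A[-1,1]^d|\le(3/c_0)^d\,|\{F\ge a/2\}|.$$
If $F(x)\ge a/2$, one of the $5^d$ $B$-cells around $x$ has $k_R\ge u^2/(4\cdot5^d)$, and so $I_R\le4\cdot5^d$. Thus $|\{F\ge a/2\}|\lesssim|B|\sum_Re^{-13I_R}$, and Lemma 4(ii) gives (15). $\square$

Put $D(\varepsilon)=|\{|g_\varepsilon-f|>13\kappa\varepsilon\}|$.

**Proposition 1.** *Let $1\le p<\infty$. There are constants $\Lambda\ge1$ and $C_2$ such that, on $\Omega$, $D(\varepsilon)=0$ for $\varepsilon\ge T$, while for $\Lambda\tau\le\varepsilon<T$ and $\eta=c_1\varepsilon$,*
$$D(\varepsilon)\lesssim\Big[\int\min\{1,\psi(f)/\varepsilon\}^{2p}+\ell v(\eta)\Big]1_{\{\sigma(\eta)\le C_2\ell T\}}.\tag{16}$$

*Proof.* Since $K_A*\hat f_B=K_B*\hat f_A$, the definition of the criterion gives
$$|\{|\hat f_A-\hat f_B|>10\kappa\varepsilon\}|\le\operatorname{crit}_\varepsilon(A)+\operatorname{crit}_\varepsilon(B).$$
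Thus, for every $A\in\mathcal A_\varepsilon$,
$$|\{|g_\varepsilon-\hat f_A|>10\kappa\varepsilon\}|\le2\operatorname{crit}_\varepsilon(A).\tag{17}$$
If $A\in\mathcal A_\varepsilon$ is $c_2\varepsilon$-regular, write
$$K_A*\hat f_B-\hat f_B=K_A*\xi_B-\xi_B+K_B*(K_A*f-f).$$
Lemma 5 and (7) show that $\operatorname{crit}_\varepsilon(A)=\operatorname{pen}_\varepsilon(A)$. Together with (17), they give
$$D(\varepsilon)\le3\operatorname{pen}_\varepsilon(A).\tag{18}$$
For $A=\infty$, Lemma 5 and the decomposition $f=\min(f,\varepsilon)+(f-\varepsilon)_+$ give
$$\operatorname{crit}_\varepsilon(\infty)\le\max_B|\{|K_B*f|>3\kappa\varepsilon\}|\le\frac1{2\varepsilon}\int(f-\varepsilon)_+.$$
By (17) and Markov's inequality for $|\{f>2\varepsilon\}|$,
$$D(\varepsilon)\le\frac2\varepsilon\int(f-\varepsilon)_+.\tag{19}$$
This settles the case $\varepsilon\ge T$.

Now let $\Lambda\tau\le\varepsilon<T$, with $\Lambda>1/c_1$. Suppose first that $N\int_{\{f>\varepsilon/2\}}f<C_1\ell$. By (19) and (9), $D(\varepsilon)\lesssim\ell/(N\varepsilon)\lesssim\ell v(\eta)$. By (10),
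$$\sigma(\eta)\le NT^2v(c_1T)\lesssim NT\int_{\{f\ge T/2\}}f\lesssim\ell T.$$
So (16) holds.

Otherwise take $A$ from Lemma 4(iv). For this matrix, $u\asymp\sigma(\eta)/\varepsilon\gtrsim\varepsilon/\tau$. Choose $\Lambda$ so large that $u\ge16p$ and $\sigma(\eta)\ge\varepsilon$. Then $A\in\mathcal A_\varepsilon$. If $A$ is quiet, $D(\varepsilon)=0$ by (18).

If $A$ is not quiet, Lemma 4(i) gives $u^2\le\ell(8\max_Rk_R+\ell)$. Since $k_R\lesssim uT/\varepsilon$, we get $u\lesssim\ell T/\varepsilon$, that is, $\sigma(\eta)\lesssim\ell T$. Further, by (18) and Lemma 4(ii),
$$D(\varepsilon)\lesssim|A|\sum_Re^{-I_R/8}+\ell v(\eta).$$
Let $f_R$ be the average of $f$ on $R$. Bernoulli's inequality with exponent $u/(16p)\ge1$ gives
$$e^{-I_R/8}\le\Big(1+\frac{u^2}{16pk_R}\Big)^{-2p}\lesssim\max_{R'\subset R^+}\min\{1,f_{R'}/\sigma(\eta)\}^{2p}.$$
For each $A$-cell $R'$,
$$|A|\min\{1,f_{R'}/\sigma(\eta)\}^{2p}\lesssim\int_{R'}\min\{1,f/\sigma(\eta)\}^{2p}.$$
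This is Jensen's inequality when $\sup_{R'}f\le\sigma(\eta)$. In the other case it follows from Lemma 1(ii), because $\sigma(\eta)\ge\varepsilon$. Summing over cells and using (9) proves (16). $\square$

We now prove the theorem. Let $1\le p<\infty$ and $\Phi=\|\psi(f)\|_p$. In Steps 1–3 we work on $\Omega$.

*Step 1: combining the levels.* The sets $J_\varepsilon(x)$ are nested compact intervals, and $g(x)$ is the supremum of the left endpoints of the non-empty ones. So $g(x)$ belongs to every non-empty $J_\varepsilon(x)$. Put
$$\varepsilon^*(x)=\sup\{\varepsilon\in2^{\mathbb Z}:|g_\varepsilon(x)-f(x)|>13\kappa\varepsilon\}.$$
For $\varepsilon>\varepsilon^*(x)$ we have $f(x)\in J_\varepsilon(x)$. Hence $|g-f|\le52\kappa\varepsilon^*$. By continuity of $g_\varepsilon$ and $f$, Proposition 1 gives $\varepsilon^*<T$ everywhere, and so $\sup g\lesssim T$.

Let $\varepsilon_0=\min(T,\Lambda\tau)$, $\delta=52\kappa\varepsilon_0\asymp\tau_f$ and $z=52\kappa\varepsilon^*1_{\{\varepsilon^*\ge\varepsilon_0\}}$. Then
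$$|g-f|\le z+\delta,\qquad\|z\|_p^p\lesssim\sum_{\Lambda\tau\le\varepsilon<T}\varepsilon^pD(\varepsilon).\tag{20}$$
Since $\sum_{\varepsilon\in2^{\mathbb Z}}\varepsilon^p\min(1,t/\varepsilon)^{2p}\le4t^p$, the integral in (16) contributes $O(\Phi^p)$.

The other term contributes $O(\ell\eta^pv(\eta))$, where $\eta$ is now the largest value of $c_1\varepsilon$ in the sum for which $\sigma(\eta)\le C_2\ell T$. If there is no such value, it contributes nothing. By (8), $\eta\lesssim\varphi(\ell T)\le\sqrt\ell\,\psi(T)$. By (10), $\Phi^p\gtrsim\psi(T)^pv(c_1T)$. Using (8) once more,
$$\ell\eta^pv(\eta)\lesssim\ell^{1+p/2}(\eta/T)^{d/m}\Phi^p.$$
This is $O(\Phi^p)$ if $T/\eta\ge\ell^q$, where $q=m(1+p/2)/d$. If $T/\eta<\ell^q$, then (9) gives
$$\eta/\tau\le N\eta v(\eta)=\sigma(\eta)/\eta\lesssim\ell^{1+q}.$$
In both cases,
$$\|z\|_p^p\lesssim\Phi^p+\ell^{1+p(1+q)}\tau_f^{p-1}/N.\tag{21}$$

*Step 2: pruning.* The constant $\delta$ in (20) is not integrable, and the last step of the algorithm deals with this. Let $S=S_j$ and $a=a_j$. If $S$ is discarded, Lemma 4(i) gives $\int_Sf<a|S|/2$. By Hölder's inequality, $\|g-f\|_{L_p(S)}\ge\frac14\|g\|_{L_p(S)}$. So for every layer, retained or not,
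$$\|\hat f_N-f\|_{L_p(S)}\le5\|g-f\|_{L_p(S)}.\tag{22}$$
If $S$ is retained, Lemma 4(i) gives $a|S|\lesssim\int_Sf+\ell/N$. So for every layer we also have
$$\int_S|\hat f_N-f|^p\lesssim\int_Sf^p+a^{p-1}\ell/N.\tag{23}$$

Note that $\min(f,\delta)\lesssim\psi(f)$. We distinguish three regions.

- On a layer with $a>4\delta$, (20) forces $z\ge\delta$ or $f\ge\delta$ at each point. Thus $|g-f|\lesssim z+\psi(f)$, and we use (22).
- On a layer with $a\le4\delta$, we have $f\le z+9\delta$. Thus $f\lesssim z+\psi(f)$, and we use (23).
- Outside the layers, $\hat f_N=0$ and $g\lesssim T/N\lesssim\delta$ by (10). Again $f\lesssim z+\psi(f)$.

Summing, we obtain
$$\|\hat f_N-f\|_p^p\lesssim\|z\|_p^p+\Phi^p+\ell^2\tau_f^{p-1}/N.$$
With (21), this bounds the loss on $\Omega$ by the right-hand side of (4).

*Step 3: the uniform norm.* Apply Proposition 1 with $p=1$. The indicator in (16) gives $\|g-f\|_\infty\lesssim\tau_f+\min\{T,\varphi(\ell T)\}$. Inequality (22) also holds for $p=\infty$, and $g\lesssim\tau_f$ outside the layers. Since $\tau_f\le\psi(T)$, we get
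$$\|\hat f_N-f\|_\infty\lesssim\min\{T,\varphi(\ell T)\}\lesssim\psi_{N/\ln N}(T).$$

*Step 4: the event $\Omega^c$.* The retention rule gives $\|\hat f_N\|_1\lesssim1$ for every sample. Suppose that $\|\hat f_N\|_\infty>t>0$. Then $\hat f_A(x)>t+13\kappa\varepsilon$ for some $x$, $\varepsilon$ and $A\in\mathcal A_\varepsilon$. For the cell $R$ containing $x$,
$$\hat f_A(x)\le\frac{\|K\|_\infty Z_R}{n|A|}=\frac{\varepsilon Z_R}{34u}.$$
It follows that $Z_R\ge6$ and $|A|\lesssim1/t$. Since $P(Z_R\ge6\mid\mathcal X_0)\le k_R^6$ and $k_R\lesssim NT|A|$, a union bound gives
$$P(\|\hat f_N\|_\infty>t)\lesssim N^{d+2}(NT/t)^5.$$
Thus $\mathrm E\|\hat f_N\|_\infty^4\lesssim N^{d+7}T^4$. By interpolation between $L_1$ and $L_\infty$, the Cauchy–Schwarz inequality and (10), for $1\le p\le\infty$,
$$\big[\mathrm E\|\hat f_N-f\|_p^21_{\Omega^c}\big]^{1/2}\lesssim N^{(d+7)/4}T^{1-1/p}P(\Omega^c)^{1/4}\lesssim N^{-1/p}\tau_f^{1-1/p}.$$
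This proves (4) and the bound for $p=\infty$.

*Step 5: removing the remainder.* Put $N_*=N\|f\|_p^p/T^{p-1}$ and suppose that $N_*\ge1$. As $\psi(f)\ge f\tau_f/T$,
$$N\Phi^p/\tau_f^{p-1}\ge N_*\tau_f/T.$$
This is of order $N_*$ if $c_1T\le2\tau$. If $c_1T>2\tau$, then (8)–(10) also give
$$N\Phi^p/\tau^{p-1}\gtrsim N\tau v(c_1T)\gtrsim(T/\tau)^{d/m}.$$
In either case, $N\Phi^p/\tau_f^{p-1}\gtrsim N_*^{d/(m+d)}$. So the remainder in (4) is $O(\Phi)$ under (5), with $b'=bp(m+d)/d$. For $p=1$ we have $N_*=N$, and the conclusion holds for every $N$. $\square$

### 5.4. Proof of Theorem 3

(i) Let $f\in\mathcal H(\mathbf s,L)$ and take $\omega=\omega_f$. The vectors $(\varepsilon/L)^{1/s_j}y_j$ show that $v(\varepsilon)\ge(\varepsilon/L)^{1/\beta}$. Hence
$$\psi_N(t)\le\bar\psi(t):=\min\{t,L^{1/(2\beta+1)}(t/N)^\gamma\},\qquad\tau\le\bar\tau:=L^{1/(\beta+1)}N^{-\beta/(\beta+1)}.$$
By (10), $T\le CL^{1/(\beta+1)}$. The remainder in (4) is $o(N^{-\gamma})$ uniformly on the class, so it is negligible in both parts of the theorem.

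Since $\int f=1$, we have $\|\psi_N(f)\|_p^p\le\sup_{0<t\le T}\bar\psi(t)^p/t$. This is at most $\bar\tau^{p-1}$ when $\gamma p\le1$, and at most $CL^{(p-1)/(\beta+1)}N^{-\gamma p}$ when $\gamma p\ge1$. These are the required bounds. For $p=\infty$, use the last assertion of Theorem 2.

(ii) Constants may now depend on all parameters of the class. Put
$$a_i=2^{-i\theta}|\{2^{-i-1}<f\le2^{-i}\}|,\qquad w_i=2^{i\theta}\bar\psi(2^{-i})^p.$$
As $T$ is bounded, only indices $i\ge-C$ occur. The three conditions give $\|(a_i)\|_q\lesssim1$ with $q=1$, $1/\theta$ and $\infty$, respectively. For the second, we use $\int_E\|x\|^{d(1-\theta)/\theta}dx\gtrsim|E|^{1/\theta}$. In each case the conjugate exponent satisfies $1/q'=\nu$, and
$$\|\psi_N(f)\|_p^p\le\sum_ia_iw_i\lesssim\|(w_i)_{i\ge-C}\|_{q'}.$$
Choose $i_N$ with $2^{-i_N}\asymp\bar\tau$. Then
$$w_i\asymp N^{-\gamma p}2^{i(\theta-\gamma p)}\quad(i\le i_N),\qquad w_i\asymp2^{-i(p-\theta)}\quad(i\ge i_N).$$
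The norm is therefore of order $\bar\tau^{p-\theta}$, $N^{-\gamma p}(\ln N)^\nu$ or $N^{-\gamma p}$, according as $\gamma p$ is less than, equal to or greater than $\theta$. (If $p=\theta=1$, then $q'=\infty$.) This proves the upper bounds.

For the lower bounds, let $\chi$ be a smooth density supported in the unit ball. In the three cases take, respectively,
$$\mathcal I=\{i_N\},\qquad\mathcal I=\{i:i_N/2\le i\le i_N\},\qquad\mathcal I=\{0\}.$$
Put $a=(\#\mathcal I)^{-1/q}$ and $h_i=(a2^{i\theta})^{1/d}$. For large $N$, $h_i\ge1$ on $\mathcal I$. Define
$$f=\alpha\chi+c\sum_{i\in\mathcal I}2^{-i}\chi(\cdot/h_i),$$
where $c>0$ is a small constant and $\alpha\in[0,1]$ makes $\int f=1$.

The relevant tail condition holds with a constant independent of $N$. For the three conditions, this follows respectively from
$$\sum_{\mathcal I}2^{-i\theta}h_i^d=1,\qquad\sum_{\mathcal I}2^{-i}h_i^{d/\theta}=1,\qquad\sum_{i:\,h_i\ge\|x\|}2^{-i}\lesssim\|x\|^{-d/\theta}.$$
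Also $\omega_f(y)\lesssim\min(1,\|y\|^m)$. So $f\in\mathcal F(\omega)$ for $\omega(y)=C\sum_j|y^{(j)}|^{s_j}$, where the $y^{(j)}$ are the coordinates of $y$. For this modulus, $v(\varepsilon)\asymp\varepsilon^{1/\beta}$ and $\psi_N\asymp\bar\psi$. If $L$ and $M$ are large enough, the class contains $\mathcal U_N(f,\omega)$.

For each $i\in\mathcal I$, we have $f\gtrsim2^{-i}$ on a set of measure of order $h_i^d$. The sequence $\bar\psi(2^{-i})$ decreases geometrically, so
$$\|\psi_N(f)\|_p^p\gtrsim\sum_{\mathcal I}\bar\psi(2^{-i})^ph_i^d=a\sum_{\mathcal I}w_i.$$
This has the order of the upper bound in each case, and Theorem 1 completes the proof. $\square$
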